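# Near-Optimal Sample Complexity for Every Energy Profile in Memory-Limited Phase Retrieval of Very Sparse Signals

Claude

*Autonomous unpublished manuscript*

**Abstract**—Xu, Zhang and Wang bounded the number of Gaussian phaseless measurements needed to estimate a $k$-sparse signal in $\mathbb C^n$ in terms of its structure function $s(p)$. We determine how far such bounds can be improved by algorithms that process $\tau$ samples at a time, make polylogarithmically many passes, and keep $n\,\mathrm{polylog}(n)$ bits between batches. We assume that $k\le n^{1/10}$ and that the magnitudes are read to polylogarithmically many bits. Over the signals whose structure function is within a factor of two of $s$, the minimax sample complexity is $\max_{p\ge p_\tau}ps^2(p)$, up to polylogarithmic factors in the sample size and in $\tau$. Here $p_\tau$ is the last index with $ps^2(p)\le\tau$, or $1$ if there is none. The lower bound allows unlimited running time and uses no hardness conjecture. For $\tau=1$, it shows that in this model the bound of Xu, Zhang and Wang is optimal on their Example 1, and that the largest possible improvement over all profiles is a factor of $k^{1/3}$, both up to logarithms.

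**Index Terms**—Sparse phase retrieval, sample complexity, energy profile, memory lower bound, batch size.

## I. Introduction

Many imaging devices record the magnitude of a wave and lose its phase. In sparse phase retrieval, one observes
$$y_t=|\mathbf a_t^*\mathbf x|,\qquad t=1,\dots,m,\tag{1}$$
where the $\mathbf a_t$ are independent standard complex Gaussian vectors and $\mathbf x\in\mathbb C^n$ is $k$-sparse. Exhaustive search estimates $\mathbf x$ from $O(k\log n)$ samples, whereas the usual spectral methods use about $k^2\log n$.

This gap narrows when the energy of $\mathbf x$ is unevenly spread [2], [3]. Let $1/s(p)$ be the fraction of the energy in the $p$ largest entries. Xu, Zhang and Wang [1] proved that generalized Exponential Spectral Pursuit (gESP) succeeds with $O(G(s)\log n)$ samples, where
$$G(s)=\min_{p\in[k]}\max\{p^2s^2(p),\,ks(p)\}.\tag{2}$$
In particular, $O(k\log n)$ samples suffice if $s(\lceil\sqrt k\rceil)=O(1)$. For sparse principal component analysis (PCA), Xu, Wang and Eldar [4] later obtained $O(\max_p ps^2(p)\log n)$ by growing the support iteratively. These are upper bounds, and they leave open which profiles are hard.

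Lower bounds are known for a semidefinite relaxation [5], for statistical queries [6], for low-degree polynomials [7], and under hardness conjectures [8]. Restricting memory gives unconditional bounds, as in sparse regression [9] and the detection of one weak correlation [10]. The closest results of this kind are [11] and [12]. For sparse PCA, [11] bounds the product of memory, passes and samples below by $\Omega(n^{0.99}/k)$, which is no restriction once the memory reaches $n$. For sparse non-Gaussian component analysis with moment order $r$, [12] shows that near-linear memory forces about $k^{r/2}$ samples. Neither bound depends on the energy profile.

In this paper, we find the dependence on the whole profile. We allow arbitrary computation on each batch of $\tau$ samples, with $n\,\mathrm{polylog}(n)$ bits kept between batches and polylogarithmically many passes and bits of precision. For $k\le n^{1/10}$, the minimax sample complexity over signals with structure function within a factor of two of $s$ is
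$$\Psi(\tau)=\max_{p_\tau\le p\le k}ps^2(p),\qquad p_\tau=\max\big(\{1\}\cup\{p\in[k]:ps^2(p)\le\tau\}\big),\tag{3}$$
up to polylogarithmic factors in $m$ and $\tau$.

The curve $p\mapsto ps^2(p)$ need not be monotone, and both its peaks and its valleys matter. An algorithm can start at any valley that fits into one batch. It must then pay for every later peak.

The proof plants the support columns one at a time. Locating a new column requires knowledge of the missing phases. We show that these phases remain almost unknown, even to an observer who is told where the earlier columns are. The passage from memory to communication is classical. Our column-by-column information accounting is in the spirit of [13], and discarding paths with a large likelihood ratio follows [14].

Section II describes the model and a matching algorithm. Section III states the results, and Section IV compares them with (2). Section V gives the proofs, with the main propositions established in the appendices. Section VI concludes.

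## II. Algorithms

Signals have unit norm, and $\operatorname{dist}(\mathbf u,\mathbf v)=\min_\phi\|\mathbf u-e^{\mathrm j\phi}\mathbf v\|$. We write $\gamma$ for the standard complex Gaussian law in any dimension, and $\|Z\|_d=(\mathbb E|Z|^d)^{1/d}$. The letter $C$ denotes absolute constants.

### A. Prior work

The gESP algorithm uses the matrix
$$\mathbf Z=\frac1{m_0}\sum_{t=1}^{m_0}\Big(\frac12-e^{-y_t^2}\Big)\mathbf a_t\mathbf a_t^*,\qquad \mathbb E\mathbf Z=\frac14\mathbf x\mathbf x^*,\tag{4}$$
formed from $m_0$ samples. Its four steps compute the diagonal of $\mathbf Z$, a principal submatrix, a matrix–vector product, and a second principal submatrix. When $k^2\le n$, each step accumulates at most $n$ sums. With rounded arithmetic, gESP therefore needs $O(1)$ passes and $O(n\log n)$ bits. The following class contains it.

**Definition 1.** A *$(\tau,B,R,w)$-algorithm* receives the samples in consecutive batches of size $\tau$ and makes $R$ passes in the same order. It sees each $\mathbf a_t$ exactly, and each $y_t$ rounded down to a multiple of $2^{-w}$. It keeps a state of $B$ bits. Each new state is an arbitrary measurable function of the old state, the current batch, the time and a random seed. The output $\hat{\mathbf x}$ is a function of the last state and the seed.

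### B. Search followed by doubling

The next algorithm attains (3). Step 2 is a truncated power iteration [15] with a growing support, as in [4].

> **Algorithm 1**
>
> **Input:** the profile $s$ and a starting index $p$.
>
> **Step 1:** Form $\mathbf Z$ from $Cps^2(p)\log n$ samples. Let $\mathbf e$ maximize $\mathbf e^*\mathbf Z\mathbf e$ over $p$-sparse unit vectors.
>
> **Step 2:** Compute $\mathbf Z\mathbf e$ from $C_\delta\, ps^2(p)\log n$ fresh samples. Set $p\leftarrow\min(2p,k)$. Keep the $p$ largest entries of $\mathbf Z\mathbf e$ and normalize to obtain the new $\mathbf e$. Repeat this step while $p<k$.
>
> **Output:** $\hat{\mathbf x}=\mathbf e$.

For $p=1$, Step 1 needs only the diagonal. For $p>1$, it is an exhaustive search, and its samples must fit into one batch.

## III. Theoretical Analysis

### A. Preliminary

Let $s_{\mathbf x}(p)=1/\sum_{q\le p}|x_{(q)}|^2$, with the entries sorted by decreasing modulus. A *profile* is a function $s$ on $[k]$ that arises in this way from a $k$-sparse unit vector. It is nonincreasing, while $ps(p)$ is nondecreasing and lies in $[p,k]$. Put $\Gamma(p)=ps^2(p)$, so that $\Gamma(k)=k$.

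**Definition 2.** $\mathcal X(s)$ is the set of $k$-sparse unit vectors with $s(p)/2\le s_{\mathbf x}(p)\le2s(p)$ for all $p\in[k]$.

The bound (2) varies only by a constant factor on this class. Algorithms may depend on $s$.

### B. Theoretical results for the sample complexity

**Theorem 1.** *There are absolute constants $C_1,n_0$ with the following property. Let $n\ge n_0$ and $k\le n^{1/10}$, let $s$ be a profile, and put $L=\lceil\log^3n\rceil+w$. Suppose that, for some $p\in[k]$,*
$$\tau\le L^{-C_1}\min_{p\le q\le k}\Gamma(q)\qquad\text{and}\qquad 1\le m\le L^{-C_1}\frac{p^2s^2(p)}{p+RB/n}.\tag{5}$$
*Then for every $(\tau,B,R,w)$-algorithm using $m$ samples, there is $\mathbf x\in\mathcal X(s)$ with $\mathbb P\{\operatorname{dist}(\hat{\mathbf x},\mathbf x)\le1/2\}\le0.1$.*

**Theorem 2.** *Fix $\delta\in(0,1)$. Let $n$ be large and $w\ge2\log_2n$. For every profile $s$ and every $\tau$, some $(\tau,Cn\log n,1,w)$-algorithm uses*
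$$m\le C_\delta\,\Psi\big(\tau/(C\log n)\big)\log^2n$$
*samples and, for each $\mathbf x\in\mathcal X(s)$, achieves $\operatorname{dist}(\hat{\mathbf x},\mathbf x)\le\delta$ with probability at least $1-1/n$. For $\tau=1$, it runs in polynomial time.*

Let $m^*$ be the least $m\ge1$ for which some $(\tau,B,R,w)$-algorithm achieves distance at most $1/2$ with probability at least $2/3$ on every $\mathbf x\in\mathcal X(s)$.

**Corollary 1.** *Let $n$ be large, $k\le n^{1/10}$, $B\ge Cn\log n$ and $w\ge2\log_2n$. Suppose that $R$, $w$ and $B/n$ are at most a fixed power of $\log n$. Then, for a constant $C'$ depending on that power and for all $s$ and $\tau$,*
$$\frac{\Psi(\tau\log^{C'}n)}{\log^{C'}n}\le m^*\le\Psi\Big(\frac{\tau}{\log^{C'}n}\Big)\log^{C'}n.$$

**Remark 1.** The measurements in Theorem 1 are the noiseless ones in (1), apart from rounding. The rounding error may be smaller than every inverse power of $n$.

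## IV. Discussion

In this section, we assume the hypotheses of Corollary 1 and ignore polylogarithmic factors in statements about $m^*$ and $\tau$.

### A. How far the gESP bound can be improved

Take $\tau=1$ and put $\Gamma^*=\max_p\Gamma(p)$. Since $\Gamma(q)\le\Gamma(p)^2$ for $q\le p$, no significant peak precedes a valley of polylogarithmic height. Hence $m^*=\Gamma^*$. In particular, about $k$ samples suffice **if and only if**
$$s(p)\le\sqrt{k/p}\;\mathrm{polylog}(n)\quad\text{for all }p\in[k].$$
This is the broadest class that the approach of [1] can reach within the model.

For every profile,
$$\Gamma^*\le G(s)\le2(k\Gamma^*)^{2/3}\le2k^{1/3}\Gamma^*.\tag{6}$$
The first inequality holds because $\Gamma(q)\le p^2s^2(p)$ for $q\le p$ and $\Gamma(q)\le ks(p)$ for $q\ge p$. For the second, use $s(p)\le\sqrt{\Gamma^*/p}$ at $p=\lceil(k^2/\Gamma^*)^{1/3}\rceil$. The third follows from $\Gamma^*\ge k$.

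The profile $s(p)=\sqrt{k/p}$ has $\Gamma^*=k$ and $G(s)\ge k^{4/3}$. Thus the largest possible improvement over (2) is a factor of order $k^{1/3}$.

### B. The effect of the batch size

**Example 1.** Example 1 of [1] has about $\sqrt k$ entries of order $k^{-a}$, where $1/4<a<1/2$, and the remaining nonzero entries are of order $k^{-1/2}$. Both $\Gamma(1)$ and $G(s)$ are of order $k^{4a}$. So gESP is optimal on this family for $\tau=1$.

Now take $a=1/3$. The curve $\Gamma$ starts at $k^{4/3}$ and falls to $k^{5/6}$ at $p=\sqrt k$. It then rises to $k^{7/6}$ at $p=k^{5/6}$ and ends at $k$. Corollary 1 gives two sharp drops.

| Batch size | Sample complexity $m^*$ |
|---|---|
| $\tau\ll k^{5/6}$ | $k^{4/3}$ |
| $k^{5/6}\ll\tau\ll k$ | $k^{7/6}$ |
| $\tau\gg k$ | $k$ |

Within each range, larger batches do not help, even with unlimited computation.

## V. Proof

In the proof of Theorem 1, $X\lesssim X'$ means $X\le L^CX'$, with $C$ independent of $C_1$. A quantity is *negligible* if it is $e^{-\Omega(L)}$. Since $L\ge\log^3n$, a negligible quantity remains so after taking a square root or multiplying by a power of $n$.

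### A. The hard signal

The conditions (5) force $k\ge L^{C_1/2}$. If $p>k/8$, replace $p$ by $\lfloor k/8\rfloor$. This preserves (5) up to a factor of $81$, which we absorb into $C_1$. We may also assume $\tau\le m$. Put
$$\mu=\frac1{ps(p)}\ge\frac1k,\qquad b=\frac{RB}n,\qquad\text{so that}\qquad m\mu^2(p+b)\le L^{-C_1}.\tag{7}$$

**Magnitudes.** Let $k_1=\lceil k/2\rceil$, $e_0=1/(20L)$ and $\sigma=e^{-L}$. With $1/s(0)=0$, define squared magnitudes
$$v_q=\begin{cases}\dfrac{s(k_1)}2\Big(\dfrac1{s(q)}-\dfrac1{s(q-1)}\Big)+\dfrac{1/2-e_0}{k_1},&q\le k_1,\\[2mm] \beta_0(1-\beta_0)^{q-k_1-1}(e_0+\sigma^2),&k_1<q\le k,\end{cases}$$
where $(1-\beta_0)^{k-k_1}(e_0+\sigma^2)=\sigma^2$. The geometric tail is what allows such a small $\sigma$.

We have $\beta_0\le5L/k$, and the $v_q$ are nonincreasing with sum one. For $q\le k_1$, the $q$th partial sum lies between $1/(2s(q))$ and $1/s(q)+q/k\le2/s(q)$. For $q>k_1$, both that sum and $1/s(q)$ lie in $[1/2,1]$. Every signal with these magnitudes is therefore in $\mathcal X(s)$.

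The first $p$ entries form the *head* and are placed at positions $1,\dots,p$. The other $K=k-p$ entries are *hidden*. Write $u_l=\sqrt{v_{p+l}}$ for $l\le K$, put $u_{K+1}=\sigma$, and define
$$\alpha=\sum_{q\le p}v_q,\qquad\sigma_l^2=\sum_{l'=l}^{K+1}u_{l'}^2,\qquad\beta_l=\frac{u_l^2}{\sigma_l^2},\qquad\theta_l=\alpha+\sum_{l'\le l}\beta_{l'}.$$
If $q=p+l\le k_1$, then $\sigma_l^2\ge e_0$, so $\beta_l\le40L/(qs(q))$ and $\theta_l\le40L/s(q)$. Otherwise $\beta_l=\beta_0$. Also $\sum_{l\le K}\beta_l\le\log(\sigma_1^2/\sigma^2)$. Hence, for $l\le K$,
$$\frac{p\mu}2\le\alpha\le2p\mu,\quad\beta_l\le40L\mu,\quad\theta_l\le3L,\quad\beta_l\theta_l\le\frac{1600L^2}{\min_{q\ge p}\Gamma(q)}.\tag{8}$$

**Positions.** Since $\sum_l\beta_l/\theta_l\le\log(\theta_K/\alpha)\le L$, we can partition $\{p+1,\dots,n\}$ into groups $G_1,\dots,G_K$ of sizes
$$n_l\ge\frac n8\Big(\frac1k+\frac{\beta_l}{L\theta_l}\Big).\tag{9}$$
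Place $u_l$ at an independent uniform position $J_l\in G_l$. All entries are nonnegative. We write $\operatorname{avg}_j$ for the average over the group under discussion.

**Noise.** Add an independent $\mathcal{CN}(0,\sigma^2)$ variable inside each modulus in (1). The density of $y_t$ is bounded and unimodal, so this changes some rounded measurement with probability $O(m2^w\sigma)=o(1)$. It suffices to bound the success probability in this noisy model, averaged over $J$, for each fixed seed.

**Blocks and cells.** Let $\tau_0=\lfloor1/(\mu L^{10})\rfloor\ge1$, and let $\tau_1$ be the least multiple of $\tau$ that is at least $\tau_0$. Divide the rows into $T=\lceil m/\tau_1\rceil$ *blocks* of length $\tau_1$, padding with ignored samples. Divide each block into $\lceil\tau_1/\tau_0\rceil\lesssim\tau_1\mu$ *cells* of length at most $\tau_0$. By (5), (7) and (8),
$$\tau_0\beta_l\le40L^{-9},\qquad\tau_1\beta_l\theta_l\le L^{-7},\qquad T\le k,\qquad T\tau_1\le k^2.\tag{10}$$

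### B. Hybrid laws and kernels

Give each row the following independent $\mathcal{CN}(0,1)$ variables: its $p$ head entries, hidden variables $X_1,\dots,X_{K+1}$, and auxiliary variables. Let $h$ be the contribution of the head to the inner product, and put
$$y=\Big|h+\sum_{l\le K+1}u_lX_l\Big|,\qquad\rho_l=\frac1{\sigma_l}\sum_{l'\ge l}u_{l'}X_{l'}.$$
Let $Y$ collect all the $y$'s and head entries.

Let $A$ be the matrix of the remaining columns. Under the law $P_l$, column $J_{l'}$ equals $X_{l'}$ for each $l'\le l$, and all other columns are fresh Gaussian vectors. Thus $P_K$ is the true law, while under $P_0$ the matrix $A$ is independent of $Y$, $J$ and the hidden variables. We write $\mathbb E_l$ for expectation under $P_l$. Block $i$ of $A$ is $A_i$, its $j$th column is $A_{ij}$, and its restriction to a group is $A_{i,G_l}$.

The *transcript* $\Pi$ consists of $Y$ and the states at the end of every block in every pass. For fixed $Y$, each value of $\Pi$ corresponds to a product of sets, one for each $A_i$. Consequently, under every $P_l$, **the blocks are conditionally independent given $(\Pi,J)$**.

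We will also condition on noisy versions of the hidden variables. An *$l$-probe* is a fixed real linear combination $\xi$ of $X_l,\dots,X_{K+1}$ and auxiliary variables, with variance one and $|\mathbb E\rho_l\bar\xi|^2\le1/2$. It is also an $l'$-probe for every $l'<l$. A probe is revealed on one cell only, and $\Theta$ denotes its values there.

Fix $l$ and an $(l+1)$-probe, or no probe. On rows where nothing is revealed, set $\xi=0$. With $\omega=\mathbb E\rho_l\bar\xi$ and a fresh auxiliary variable $\nu$, put
$$\rho'=\frac{\rho_l-\omega\xi}{\sqrt{1-\omega^2}},\quad\beta'=\frac{\beta_l}{1-\omega^2},\quad z=h+\sum_{l'<l}u_{l'}X_{l'}+\omega\sigma_l\xi,\quad\xi'=\frac{\rho'+\nu}{\sqrt2}.$$
Then $\beta'\le2\beta_l$, and **$\xi'$ is an $l$-probe**.

The pair $(X_l,\rho')$ has correlation $\sqrt{\beta'}$ and is independent of the head entries, $X_{<l}$ and $\xi$. Moreover, $y=|z+\sigma_l\sqrt{1-\omega^2}\rho'|$. Let $M_\beta(\rho,\cdot)$ be the density of $\mathcal{CN}(\sqrt\beta\rho,1-\beta)$ with respect to $\gamma$. The conditional density of $X_l$ given $(Y,X_{<l},\Theta)$, with respect to $\gamma$, is then the *row kernel*
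$$\lambda(a)=\mathbb E[M_{\beta'}(\rho',a)\mid y,z]=\mathbb E[M_{2\beta'}(\xi',a)\mid y,z].\tag{11}$$

Let $\Lambda_{l,i}$ be the product of the row kernels in block $i$. On $\sigma(Y,A,J,\Theta)$,
$$\frac{dP_l}{dP_{l-1}}=\prod_i\Lambda_{l,i}(A_{iJ_l}).\tag{12}$$
Set $\tilde\Lambda_{l,i}=\min(\Lambda_{l,i},2)$ if all $y_t,|z_t|,|a_t|$ in the block are at most $n$, and $\tilde\Lambda_{l,i}=0$ otherwise.

### C. Truncation and the main propositions

Let $\epsilon=1/(100k)$. Using no probe, define for $j\in G_l$
$$r_{l,i}(j)=\mathbb E_{l-1}[\Lambda_{l,i}(A_{ij})\mid\Pi,J_{<l}],\qquad F_{l,i}(a)=\mathbb E_{l-1}[\tilde\Lambda_{l,i}(a)\mid\Pi,J_{<l},A_{i,G_l}].$$
On $\sigma(\Pi,J_{\le l})$, the ratio (12) is $\prod_ir_{l,i}(J_l)$. To cap the contribution of all blocks other than $i$, put
$$\Phi_i(f)=\min\Big\{2,\ \prod_{i'\ne i}f_{i'},\ \min_{i'\ne i}(8f_{i'}-2)_+\Big\},$$
$$\kappa_l^i(j)=\mathbb E_{l-1}\big[\Phi_i\big((F_{l,i'}(A_{i'j}))_{i'}\big)\mid\Pi,J_{<l}\big].$$
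By conditional independence, $\kappa_l^i\le\min\{2,\prod_{i'\ne i}r_{l,i'}\}$.

Let $\mathcal R_l$ be the event that $|\operatorname{avg}_j\kappa_l^i(j)-1|\le3\epsilon$ for every $i$. Define weights in $[0,1]$ and subprobability measures by
$$W_l^i=\frac{\mathbf 1_{\mathcal R_l}\,\kappa_l^i(J_l)}{\prod_{i'\ne i}r_{l,i'}(J_l)},\qquad Q_l^i=\Big(\prod_{l'\le l}W_{l'}^i\Big)P_l,\qquad Q_l=\Big(\prod_{l'\le l}\min_iW_{l'}^i\Big)P_l.$$
Thus $Q_l\le Q_l^i\le P_l$, and the weights depend only on $(\Pi,J_{\le l})$. The argument has three steps.

**Step 1: Planting further columns changes little, even when one block is revealed.**

**Proposition 1.** *Let $0\le l'\le l\le K$, and let $\Theta$ be an $(l+1)$-probe on a cell of block $i$, or nothing. For every event $E$ determined by $(\Pi,A_i,\Theta,J_{\le l'})$,*
$$Q_l^i(E)\le2Q_{l'}^i(E)+e^{-\Omega(L)}.$$

**Step 2: The residual stays almost unknown, even when the earlier positions are revealed.**

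**Proposition 2.** *Let $\Theta$ be the probe $(\rho_l+\nu)/\sqrt2$ on a cell of block $i$, and let $V=(\Pi,J_{<l},A_{i,G_l})$. Outside a $Q_{l-1}^i$-negligible set,*
$$\mathrm{KL}\big(P_{l-1}(\Theta\mid V)\,\big\|\,P_0(\Theta\mid Y)\big)\lesssim\Delta_l:=1+\theta_l\tau_1\mu(p+b).$$

**Step 3: The truncation removes little mass.**

**Proposition 3.** *If $C_1$ is large enough, then $Q_K$ has total mass at least $0.96$.*

### D. Proofs of the theorems

*Proof of Theorem 1.* Since $p\le k_1/4$, the hidden entries have norm at least $0.6$. If $\operatorname{dist}(\hat{\mathbf x},\mathbf x)\le1/2$, then $\|\hat{\mathbf x}\|\le3/2$ and $|\hat x_{J_l}|^2\ge0.01/k$ for some $l$. So some $J_l$ lies in the set $S$ of positions of the $225k$ largest entries of $\hat{\mathbf x}$. This set is a function of $\Pi$.

By Proposition 1, identity (17) in Appendix B, and the bounds $\kappa_l^1,\tilde\Lambda_{l,1}\le2$,
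$$Q_K(J_l\in S)\le2Q_l^1(J_l\in S)+e^{-\Omega(L)}\le\frac{8|S|}{n_l}+e^{-\Omega(L)}.$$
The sum over $l$ is $O(k^3/n)=o(1)$. By Proposition 3, the success probability under $P_K$ is at most $0.04+o(1)$. Averaging over the seed and then fixing $J$ proves the theorem. ∎

*Proof of Theorem 2.* Start Algorithm 1 at $p=p_{\tau/(C\log n)}$. Rounding changes each weight in (4) by at most $n^{-2}$. Bernstein's inequality therefore gives, for fixed unit vectors $\mathbf u,\mathbf v$ and $t\le m_0$,
$$\big|\mathbf u^*(\mathbf Z-\tfrac14\mathbf x\mathbf x^*)\mathbf v\big|\le C\sqrt{t/m_0}+n^{-2}$$
with probability at least $1-4e^{-t}$. A net argument, as in [1, Appendix A], bounds the deviation in Step 1 by $1/(16s_{\mathbf x}(p))$ over all $p$-sparse unit vectors. Hence
$$|\mathbf e^*\mathbf x|^2\ge\frac1{4s_{\mathbf x}(p)}.\tag{13}$$

Suppose that (13) holds before a round of Step 2. Put $p'=\min(2p,k)$, $\eta=\delta^2/4$, $\mathbf f=\mathbf Z\mathbf e$ and $\mathbf v=\frac14\mathbf x\mathbf x^*\mathbf e$. The $p'$ largest entries of $\mathbf v$ have norm $H\ge1/(16s(p))$. For large $C_\delta$, we have $\|\mathbf f-\mathbf v\|_\infty\le\eta H/\sqrt{p'}$ with probability at least $1-n^{-2}$.

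The retained part of $\mathbf f$ then has norm at least $(1-\eta)H$. Its normalization $\mathbf e'$ satisfies $|\mathbf e'^*\mathbf v|\ge(1-2\eta)H$, that is,
$$|\mathbf e'^*\mathbf x|\ge(1-2\eta)/\sqrt{s_{\mathbf x}(p')}.$$
This preserves (13), and at $p'=k$ it gives $\operatorname{dist}^2(\mathbf e',\mathbf x)\le4\eta=\delta^2$.

There are $O(\log n)$ rounds. Each stores $O(n)$ numbers, and $O(\log n)$ bits per number keep the arithmetic errors below $n^{-2}$. ∎

*Proof of Corollary 1.* The upper bound is Theorem 2. For the lower bound, let $\tau'=2L^{C_1}\tau$.

If $\tau'<k$, then $\Gamma(q+1)\le2\Gamma(q)$ shows that $\Gamma(q)\ge\tau'/2$ for all $q\ge p_{\tau'}$. Theorem 1 at the maximizing index gives $m^*\ge L^{-C_1}\Psi(\tau')/(1+b)$.

If $\tau'\ge k$, then $\Psi(\tau')=k$. An algorithm with $m\le L^{-C_1}k/(1+b)$ samples has effective batch size at most $m$, so Theorem 1 applies with $p=k$. ∎

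## VI. Conclusion

For $k\le n^{1/10}$, near-linear memory, and polylogarithmic precision and number of passes, the curve $ps^2(p)$ determines the minimax sample complexity of $\mathcal X(s)$ at every batch size, up to logarithms. Its peaks give the possible sample complexities, and its valleys give the batch sizes at which they change.

We have not optimized the exponent $1/10$ or the logarithmic factors. We do not claim that the dependence on $RB$ in (5) is sharp far above $n$. The theorem also gives no lower bound for general polynomial-time algorithms, which may store all the data.

## Appendix A: Basic Tools and Lemmas

We use three standard facts.

**(F1)** If $\|Z\|_d\le a$, then $|Z|\le ea$ outside a set of measure $e^{-d}$.

**(F2)** Let $Q=WP$, where $W\in[0,1]$ is $\mathcal F$-measurable, and let $\|Z\|_2\le n^C$ under $P$. Suppose that $Z'\ge0$ and that $|Z|\le Z'$ outside a $Q$-negligible set. Then $|\mathbb E[Z\mid\mathcal F]|\le\mathbb E[Z'\mid\mathcal F]+1/n$ outside a $Q$-negligible set. This follows from the Cauchy–Schwarz and Markov inequalities.

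**(F3)** For real martingale differences and $d\ge2$, Burkholder's inequality [16] gives
$$\Big\|\sum Z_t\Big\|_d\le d\,\Big\|\Big(\sum Z_t^2\Big)^{1/2}\Big\|_d\le d\Big(\sum\|Z_t\|_d^2\Big)^{1/2}=:a.$$
If the $Z_t$ are independent and $a\le1/2$, induction gives $\|\prod(1+Z_t)-1\|_d\le2a$. By Doob's inequality, the largest partial product then has norm at most $4$.

In the next two lemmas, fix $l$, a block, and an $(l+1)$-probe or none. Let $a\sim\gamma$ be independent of $Y$ and of the hidden and auxiliary variables. Write $M_t=M_{2\beta'}(\xi'_t,a_t)$. Superscripts $(c)$ and $(<c)$ restrict a vector or a product to cell $c$ or to the earlier cells of the block.

**Lemma 1.** *Every product of the $\lambda_t(a_t)$ over rows of the block, and every product of the $M_t$ over rows of one cell, is within $CL^{-1/2}$ of $1$ in $\|\cdot\|_L$. The event $\{\Lambda_{l,i}(a)\ne\tilde\Lambda_{l,i}(a)\}$ has negligible probability, also after weighting by $\Lambda_{l,i}(a)$.*

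*Proof.* We have
$$\log M_\beta(\rho,a)=-\log(1-\beta)+\frac{2\sqrt\beta\operatorname{Re}(\bar\rho a)-\beta(|\rho|^2+|a|^2)}{1-\beta}.$$
Let $\rho,a$ be independent and standard, and let $\beta\le L^{-8}$. The inequality $|e^x-1-x|\le x^2e^{|x|}$ and Hölder's inequality give
$$\|M_\beta-1-2\sqrt\beta\operatorname{Re}(\bar\rho a)\|_{2L}\le C\beta L^2.\tag{14}$$
Hence $M_t-1$ and $\lambda_t(a_t)-1$ have $\|\cdot\|_{2L}$ at most $CL\sqrt{\beta_l}$.

A better bound holds on rows without a probe. Given $(y,z)$, the phase of $z+\sigma_l\rho_l$ has a von Mises law with concentration $2y|z|/\sigma_l^2$. The modified Bessel functions satisfy $I_1(x)/I_0(x)\le x/2$, so
$$|\mathbb E[\rho_l\mid y,z]|\le\frac{|z|}{\sigma_l}\Big(1+\frac{y^2}{\sigma_l^2}\Big).$$
If $\mathbb E|z|^2\le1/2$, then $\sigma_l^2\ge1/2$. Otherwise we use $\|\rho_l\|_L\le C\sqrt L$. In both cases,
$$\|\mathbb E[\rho_l\mid y,z]\|_L\le CL^{3/2}(\mathbb E|z|^2)^{1/2}.\tag{15}$$

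Since $\mathbb E|z|^2\le2\theta_l$ and $\beta_l\le\theta_l$, these rows satisfy $\|\lambda_t(a_t)-1\|_L\le CL^2\sqrt{\beta_l\theta_l}$. The rows are independent, so (F3) and (10) give the first claim. The second follows from Markov's inequality, Gaussian tails and Cauchy–Schwarz. ∎

**Lemma 2.** *On each cell there is a decomposition $\prod_{t\in c}M_t-1=D_c+N_c$ into functions of $(Y,\xi'^{(c)},a^{(c)})$, both of mean zero in $a^{(c)}$, with the following properties.*

*(i) $\|N_c\|_L\lesssim1$ and $\big\|\sum_c\Lambda^{(<c)}_{l,i}(a)D_c\big\|_L\lesssim\sqrt{\alpha\beta_l\tau_1}$.*

*(ii) Let $(U,U')$ be $(\xi'^{(c)},a^{(c)})$ in either order. Let $\mathcal G\supseteq\sigma(Y)$, and suppose that $U$ is independent of $(U',\mathcal G)$ given $Y$. Outside a negligible set,*
$$|\mathbb E[N_c\mid U,\mathcal G]|\lesssim\sqrt{\beta_l\,\mathrm{KL}(P_{U'\mid\mathcal G}\|P_{U'\mid Y})}.$$

*Proof.* Let $f_t=M_t-1$ and $\tilde f_t=f_t\mathbf 1\{|\xi_t'|,|a_t|\le L\}$. Then $|\tilde f_t|\le CL^2\sqrt{\beta_l}$, and Hölder's inequality gives $\|f_t-\tilde f_t\|_L\le CLe^{-L/2}\sqrt{\beta_l}$. Center in both variables:
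$$f_t^\circ=\tilde f_t-\mathbb E[\tilde f_t\mid\xi_t',Y]-\mathbb E[\tilde f_t\mid a_t,Y]+\mathbb E[\tilde f_t\mid Y].$$
With $M_{<t}$ the product over the earlier rows of the cell, set
$$N_c=\sum_{t\in c}M_{<t}f_t^\circ,\qquad D_c=\sum_{t\in c}M_{<t}(f_t-f_t^\circ).$$

We have $\mathbb E[f_t\mid\xi_t',Y]=0$. Also, $\mathbb E[\xi_t'\mid Y]$ is a multiple of $\mathbb E[\rho_{1,t}\mid Y]$ with coefficient at most one in modulus. Thus (14), (15) at $l=1$, and $\beta_l\lesssim\alpha$ give $\|f_t-f_t^\circ\|_L\lesssim\sqrt{\alpha\beta_l}$. Part (i) follows from (F3) and Lemma 1.

For (ii), the variables $\zeta_t=\mathbb E[M_{<t}f_t^\circ\mid U,\mathcal G]$ are martingale differences in the coordinates of $U$. Put
$$H_t=\mathbb E\big[\mathrm{KL}(P_{U_t'\mid U'_{<t},\mathcal G}\|P_{U_t'\mid Y})\mid\mathcal G\big].$$
By the chain rule, $H=\sum_tH_t$ is the divergence in the statement. Condition on $U'_{<t}$ and use that $f_t^\circ$ is bounded and centered in $U_t'$. Pinsker's inequality and Cauchy–Schwarz give
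$$\zeta_t^2\le CL^4\beta_lH_t\,\mathbb E\big[\max_{t'}M_{<t'}^2\mid U,\mathcal G\big].$$
Since $H$ is $\mathcal G$-measurable, (F3) yields $\|H^{-1/2}\sum_t\zeta_t\|_L\lesssim\sqrt{\beta_l}$, with $0/0=0$. Apply (F1). ∎

For the last lemma, fix $l$, a probe or none, and $Y$. Let $\mathcal K_i$ be the set of mixtures of the functions $\tilde\Lambda_{l,i}$ obtained by varying the offsets $z_t$. Its members take values in $[0,2]$ and have $\gamma$-mean at most one.

**Lemma 3.** *Outside a $P_{l-1}$-negligible set, the following holds simultaneously for all $F_i\in\mathcal K_i$ and each of the functions $\varphi=\Phi_i$, $f_i\Phi_i$ and $\min_if_i\Phi_i$:*
$$\Big|\operatorname{avg}_{j\in G_l}\varphi\big((F_i(A_{ij}))_i\big)-\mathbb E_\gamma\varphi\big((F_i(a_i))_i\big)\Big|\le\epsilon.\tag{16}$$

*Proof.* The columns in $G_l$ are independent Gaussian vectors, independent of $Y$. Each $\Phi_i$ is $8$-Lipschitz in every coordinate, because it vanishes unless all its factors exceed $1/4$. So each $\varphi$ is $16$-Lipschitz in every coordinate on $[0,2]^T$.

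By Bayes' formula, a row kernel is a ratio $\pi_{v-u_l^2}(y\mid z+u_la)/\pi_v(y\mid z)$ of Rice densities
$$\pi_v(y\mid z)=\frac{2y}v\,e^{-(y^2+|z|^2)/v}I_0(2y|z|/v),$$
with both variances at least $\sigma^2/4$. Its logarithm is therefore $Cne^{2L}$-Lipschitz in $z$ when $y,|z|,|a|\le n$. Hence the functions $\tilde\Lambda_{l,i}$ have a uniform $1/n$-net of size $e^{C\tau_1L}$.

We now use Maurey's sampling argument [17]. Any $F_i\in\mathcal K_i$ is within $2/\sqrt N+1/n$ of an average of $N$ net points, in root mean square under the average of $\gamma$ and the empirical law. With $N=\lceil C(T/\epsilon)^2\rceil$, these replacements change the left side of (16) by at most $\epsilon/2$.

By (10), there are at most $\exp(CTN\tau_1L)\le\exp(Ck^6L)$ tuples of such averages. For each tuple, Hoeffding's inequality bounds the probability of a deviation above $\epsilon/2$ by $e^{-\Omega(n_l\epsilon^2)}=e^{-\Omega(n/k^3)}$. Since $n\ge k^{10}$ and $k\gg L$, a union bound finishes the proof. ∎

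## Appendix B: Proof of Proposition 1

By (12) and conditional independence, the ratio $dP_l/dP_{l-1}$ on $\sigma(\Pi,A_i,\Theta,J_{\le l})$ is $\Lambda_{l,i}(A_{iJ_l})\prod_{i'\ne i}r_{l,i'}(J_l)$. On that $\sigma$-field, therefore,
$$dQ_l^i=\mathbf 1_{\mathcal R_l}\,\kappa_l^i(J_l)\,\Lambda_{l,i}(A_{iJ_l})\,dQ_{l-1}^i.\tag{17}$$
Under $Q_{l-1}^i$, the position $J_l$ is uniform and independent of the other variables. By Lemma 1, replacing $\Lambda$ by $\tilde\Lambda$ in (17) removes negligible mass.

Define
$$\mathcal Z_l=\big\{\operatorname{avg}_j\kappa_l^i(j)\tilde\Lambda_{l,i}(A_{ij})\le1+2\epsilon\big\}.$$
By conditional independence, the average in this event is the $P_{l-1}$-conditional expectation, given $(\Pi,J_{<l},A_i,\Theta)$, of
$$\operatorname{avg}_j\Phi_i\big((F_{l,i'}(A_{i'j}))_{i'}\big)\tilde\Lambda_{l,i}(A_{ij}).$$
This quantity is at most $4$. Its population version is at most $1$, since $\Phi_i(f)\le\prod_{i'\ne i}f_{i'}$. By Lemma 3 and Markov's inequality, $P_{l-1}(\mathcal Z_l^c)$ is negligible.

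For an event $E$ determined by $(\Pi,A_i,\Theta,J_{<l})$, averaging (17) over $J_l$ now gives
$$Q_l^i(E)\le(1+2\epsilon)Q_{l-1}^i(E)+e^{-\Omega(L)}.$$
Iterate, and use $(1+2\epsilon)^K\le2$. ∎

## Appendix C: Proof of Proposition 2

All kernels in this appendix use the probe $\Theta$. For $l'<l$, put
$$\mathcal A_{l'}=\sigma(\Pi,A_{i,G_l},A_{i,G_1},\dots,A_{i,G_{l'-1}}),\qquad\mathcal F_{l'}=\sigma(\mathcal A_{l'},\Theta,J_{<l'}).$$
On $\sigma(\Pi,A_i,\Theta,J)$, the density $dP_{l'-1}/dP_0$ is $\mathcal F_{l'}$-measurable. Hence the law of $A_{i,G_{l'}}$ given $\mathcal F_{l'}$ under $P_{l'-1}$ equals its law given $\mathcal A_{l'}$ under $P_0$. Further conditioning on hidden or auxiliary variables does not change this law.

Let $H_{l'}$ be the divergence of this law from $\gamma$, and let $H_{l',j}$ be that of its $j$th column. Since $\gamma$ is a product measure, $\sum_jH_{l',j}\le H_{l'}$.

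**1) The information budget.** Given $\mathcal A_{l'}$, the unrevealed part of $A_i$ has, under $P_0$, the Gaussian law conditioned on a set. Call the Gaussian measure of that set $\pi_{l'}$.

Once $Y$ and the other blocks are fixed, the $R$ states produced by block $i$ determine $\Pi$. There are then at most $2^{RB}$ transcripts. With $B_0=RB+L$, it follows that $\pi_{l'}\ge e^{-B_0}$ except with probability $e^{-L}$.

The chain rule gives
$$\mathbb E_0\Big[\sum_{l'\le l''<l}H_{l''}\,\Big|\,\mathcal A_{l'}\Big]\le\log(1/\pi_{l'}).$$
Let $H'_{l'}=H_{l'}\mathbf 1\{\pi_{l'}\ge e^{-B_0}\}$. Conditioning at the first index whose indicator is one shows that every tail sum of the $H'_{l'}$ has conditional mean at most $B_0$. Expanding over ordered tuples and conditioning from the last index backwards gives $\mathbb E_0(\sum H'_{l'})^L\le L!\,B_0^L$. By (F1) and Proposition 1, outside a $Q_{l-1}^i$-negligible set,
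$$\sum_{l'<l}H_{l'}\lesssim n(b+1).\tag{18}$$

**2) One column.** For $j\in G_{l'}$, define
$$g_{l'}(j)=\mathbb E_{l'-1}\big[\tilde\Lambda_{l',i}(A_{ij})\mathbf 1_{\mathcal Z_{l'}}\mid\mathcal F_{l'}\big],\qquad\chi_{l'}=\operatorname{avg}_j(g_{l'}(j)-1)^2.$$
By (F2), outside a negligible set, $g_{l'}(j)$ is within $1/n$ of $\mathbb E_{l'-1}[\Lambda_{l',i}(A_{ij})\mid\mathcal F_{l'}]$.

Telescope the product over cells. By (11) and Lemma 2, with $a=A_{ij}$,
$$\mathbb E_{l'-1}[\Lambda_{l',i}-1\mid\mathcal F_{l'}]=\mathbb E_{l'-1}\Big[\sum_c\Lambda^{(<c)}_{l',i}D_c+\sum_c\Lambda^{(<c)}_{l',i}\hat N_c\,\Big|\,\mathcal F_{l'}\Big],\tag{19}$$
where
$$\hat N_c=\mathbb E_0[N_c\mid\xi'^{(c)},\mathcal G_c],\qquad\mathcal G_c=\sigma(\mathcal A_{l'},A_{ij}^{(<c)}).$$

Let $H^{(c)}$ be the divergence from $\gamma$ of the $P_0$-law of $A_{ij}^{(c)}$ given $\mathcal G_c$. Lemma 2(ii), with $U=\xi'^{(c)}$, gives $|\hat N_c|\lesssim(\beta_{l'}H^{(c)})^{1/2}$ outside a $P_0$-negligible set. That set is determined by $(\Pi,A_i,\xi'^{(c)})$, and $\xi'$ is an $l'$-probe. By Proposition 1, the set is also $Q^i_{l'-1}$-negligible.

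The chain rule gives $\sum_c\mathbb E_{l'-1}[H^{(c)}\mid\mathcal F_{l'}]=H_{l',j}$, and there are $\lesssim\tau_1\mu$ cells. Apply Lemma 1, Lemma 2(i), (F1), (F2) and Cauchy–Schwarz to (19). Outside a $Q_{l'-1}^i$-negligible set,
$$(g_{l'}(j)-1)^2\lesssim\beta_{l'}\tau_1(\alpha+\mu H_{l',j})+n^{-2}.$$

Proposition 1 transfers these bounds to $Q_{l-1}^i$. By (9), $\beta_{l'}/n_{l'}\le8L\theta_l/n$. Summing, and using (8) and (18), we obtain outside a $Q_{l-1}^i$-negligible set
$$\sum_{l'<l}\chi_{l'}\lesssim1+\theta_l\tau_1\big(\alpha+\mu(b+1)\big)\lesssim\Delta_l.\tag{20}$$

**3) All columns.** We have $\operatorname{avg}_j\kappa_{l'}^ig_{l'}\le1+2\epsilon$ by the definition of $\mathcal Z_{l'}$. On $\mathcal R_{l'}$, the identity $g^2=(g-1)^2+2g-1$ then gives
$$\operatorname{avg}_j\kappa^i_{l'}g_{l'}^2\le1+7\epsilon+2\chi_{l'}.$$

Let $\mathcal E_{l'}=\mathcal Z_{l'}\cap\{\Lambda_{l',i}(A_{iJ_{l'}})=\tilde\Lambda_{l',i}(A_{iJ_{l'}})\}$. Applying (17) and conditioning on $\mathcal F_{l'}$, successively from $l'=l-1$ down to $1$, gives
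$$\int\prod_{l'<l}\frac{g_{l'}(J_{l'})\mathbf 1_{\mathcal E_{l'}}}{1+7\epsilon+2\chi_{l'}}\,dQ_{l-1}^i\le1.$$
Each $\mathcal E_{l'}^c$ is $Q_{l-1}^i$-negligible, by Lemma 1 and Appendix B. Markov's inequality and (20) thus give a number $\Delta\lesssim\Delta_l$ such that
$$\mathcal E=\bigcap_{l'<l}\mathcal E_{l'}\cap\Big\{\prod_{l'<l}g_{l'}(J_{l'})\le e^\Delta\Big\}$$
has $Q_{l-1}^i$-negligible complement.

On $\mathcal E$, identity (17) bounds $dQ_{l-1}^i/dP_0$ by
$$e^\Delta\prod_{l'<l}\mathbf 1_{\mathcal R_{l'}}\kappa_{l'}^i(J_{l'})\cdot\prod_{l'<l}\frac{\tilde\Lambda_{l',i}(A_{iJ_{l'}})\mathbf 1_{\mathcal Z_{l'}}}{g_{l'}(J_{l'})}.$$
Integrating out the groups in reverse order shows that the last product has $P_0$-mean at most one given $(V,\Theta)$. The first product is a function of $V$, with $P_0$-mean at most $(1+3\epsilon)^K\le2$. Under $P_0$, the probe is independent of $V$ given $Y$. So there is a measure $Q'$ of mass at most $2$ such that
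$$Q_{l-1}^i(\mathcal E,dV,d\Theta)\le e^\Delta\,Q'(dV)\,P_0(d\Theta\mid Y).\tag{21}$$

**4) The divergence.** Let $\iota$ be the log-density of $P_{l-1}(\Theta\mid V)$ with respect to $P_0(\Theta\mid Y)$. For each $V$, the latter law gives the set $\{\iota>\Delta+L\}$ mass at most $e^{-\Delta-L}$. By (21), this set is $Q_{l-1}^i$-negligible.

Since $\Theta$ contains independent noise of variance $1/2$, its Lebesgue density given $V$ is at most one. Its density given $Y$ is at least $e^{-x}$ times the standard Gaussian density, except with probability $e^{-x}$. Hence $\|\iota_+\|_2\le C\tau_0$. Applying (F2) to $\iota_+$ gives $\mathbb E_{l-1}[\iota\mid V]\le\Delta+L+1$ outside a $Q^i_{l-1}$-negligible set. ∎

## Appendix D: Proof of Proposition 3

Fix $l$ and put $d=\lceil5\log n\rceil$. Kernels in this appendix use no probe. Let $V_i=(\Pi,J_{<l},A_{i,G_l})$ and
$$F_i^*(a)=\mathbb E_{l-1}[\Lambda_{l,i}(a)\mid V_i].$$
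This function has $\gamma$-mean one.

**1) The functions $F_i^*$ are close to one.** We claim that, with norms taken under $Q_{l-1}\otimes\gamma$,
$$\sum_i\|F_i^*-1\|_d^2\le C/L.\tag{22}$$
For $T=1$, this follows from Lemma 1. Assume $T\ge2$, so that $T\tau_1\le2m$. For a fresh $a\sim\gamma$, Lemma 2 gives
$$F_i^*(a)-1=\mathbb E_{l-1}\Big[\sum_c\Lambda^{(<c)}_{l,i}D_c\,\Big|\,V_i,a\Big]+\sum_c\zeta_c,\qquad\zeta_c=\mathbb E_{l-1}[\Lambda^{(<c)}_{l,i}N_c\mid V_i,a].$$
The first term has norm $\lesssim\sqrt{\alpha\beta_l\tau_1}$. The $\zeta_c$ are martingale differences in the cells of $a$.

To bound $\zeta_c$, draw a bit $\mathsf b$ that equals one with probability $\min(\Lambda^{(<c)}_{l,i},2)/2$. By Lemma 1 and (F2), outside a negligible set, $\zeta_c$ is within $1/n$ of $2\mathbb E_{l-1}[\mathsf bN_c\mid V_i,a]$.

Apply Lemma 2(ii) with $U=a^{(c)}$ and $\mathcal G=\sigma(V_i,a^{(<c)},\mathsf b)$. Here $U'$ is exactly the probe of Proposition 2. Conditioning on $a^{(<c)}$ does not change its law given $V_i$, and conditioning further on $\mathsf b$ increases the divergence by at most $\log2$ on average. By Proposition 2 and (F2), outside a $Q_{l-1}$-negligible set,
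$$|\zeta_c|\lesssim\sqrt{\beta_l\Delta_l}+1/n.$$

Since $\|\zeta_c\|_{2d}\lesssim1$ and $L/d\gg\log n$, the same bound holds for $\|\zeta_c\|_d$. Now (F3), (8) and $\tau_1\beta_l\theta_l\le1$ give
$$\sum_i\|F_i^*-1\|_d^2\lesssim m\alpha\beta_l+m\mu(\beta_l\Delta_l+n^{-2})\lesssim m\mu^2(p+b).$$
By (7), this proves (22) for large $C_1$.

**2) Population means.** By (F1) and Lemma 1, outside a set of $Q_{l-1}$-measure $n^{-3}$,
$$\sum_i\|F_i^*-1\|_{L^d(\gamma)}^2\le C/L\qquad\text{and}\qquad\max_i\mathbb E_\gamma(F_i^*-F_{l,i})\le n^{-2}.$$
Fix such functions, and let $a_1,\dots,a_T$ be independent with law $\gamma$. Since $d^2/L\to0$, (F3) shows that every subproduct of the $F_i^*(a_i)$ is within $1/4$ of one in $\|\cdot\|_d$.

Except with probability $2T\,2^{-d}$, all factors therefore lie in $[1/2,2]$, and all products omitting one factor are at most $2$. On that event, $\Phi_i$ equals the product omitting $i$. By Cauchy–Schwarz and the Lipschitz bounds in Lemma 3, the population means of $\Phi_i$ and $\min_if_i\Phi_i$ at $f=(F_{l,i}(a_i))_i$ lie in $[1-\epsilon,1]$.

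**3) The retained mass.** Let $\mathcal T$ be the event that the corresponding averages over $j\in G_l$ all lie in $[1-2\epsilon,1+\epsilon]$. By Lemma 3, $Q_{l-1}(\mathcal T^c)\le n^{-2}$. Markov's inequality gives
$$P_{l-1}(\mathcal T^c\mid\Pi,J_{<l})\le\epsilon$$
outside a set of $Q_{l-1}$-measure $n^{-2}/\epsilon\le\epsilon$.

When this inequality holds, so does $\mathcal R_l$. Conditional independence of the blocks also gives
$$\operatorname{avg}_j\min_ir_{l,i}(j)\kappa_l^i(j)\ge\mathbb E_{l-1}\Big[\operatorname{avg}_j\min_iF_{l,i}(A_{ij})\,\Phi_i\big((F_{l,i'}(A_{i'j}))_{i'}\big)\,\Big|\,\Pi,J_{<l}\Big]\ge1-3\epsilon.$$
The mass of $Q_l$ is the $Q_{l-1}$-integral of the left side over $\mathcal R_l$. Each step therefore loses at most $4\epsilon$, and $Q_K$ has mass at least $1-4K\epsilon\ge0.96$. ∎
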